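\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\pr}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\tree}{\mathcal{T}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Bounding the error of Markov tree approximations to multivariate extremes via low-dimensional margins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A max-stable distribution can be approximated by gluing its bivariate margins along a tree. The fit is checked on pairs of variables, but the model is then used for the probability that at least one of $n$ sites is extreme. We determine how much such checks guarantee. If a max-stable distribution has the same $k$-variate margins as its tree approximation, the worst-case multiplicative error in this probability is $n^{\Theta(1/k)}$, uniformly for $k$ up to a constant times $\sqrt{\log n}$. In particular, a perfect fit of any fixed order is compatible with underestimating the risk by a power of $n$. The upper bound holds for all trees and all bivariate dependence structures, and it extends to margins that agree only approximately. Agreement of order $O(\eps^{-2}\log^2 n)$ guarantees relative error $\eps$, whereas order $\sqrt n$ is needed without the tree structure.
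\end{abstract}

\section{Introduction}
\label{sec:intro}

Many questions in risk assessment concern the event that at least one of many variables is large. If $\xi_1,\ldots,\xi_n$ are river discharges or financial losses and $u_1,\ldots,u_n$ are high thresholds, one wants to know
\begin{equation}
\label{eq:rare}
\pr(\xi_1>u_1\text{ or }\ldots\text{ or }\xi_n>u_n).
\end{equation}
Extreme value theory approximates this probability through a max-stable distribution $G$ \citep{R87}. In high dimensions, $G$ is usually replaced by a model with sparse dependence.

Trees give the simplest models of this kind. \citet{S20} described the extremes of Markov random fields on trees, and \citet{EH20} introduced graphical models for threshold exceedances. Structure learning is treated in \citet{EV22}, and models with several extreme directions in \citet{MES26}. Following \citet{CL68}, \citet{HPS} use trees as approximations. They associate with an arbitrary $G$ the tree-structured distribution $G_M$ that has the same margins on the edges of a chosen tree, and they compute \eqref{eq:rare} from $G_M$. They ask how good the approximation is, and assess it by comparing the remaining bivariate margins. They also observe that all bivariate margins can agree while $G\ne G_M$. This leaves open what a good fit in low dimensions implies about \eqref{eq:rare}.

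We answer that question for margins of a general order $k$. Suppose that $G$ and $G_M$ have the same $k$-variate margins, and assume nothing else about $G$. Then the tree model underestimates \eqref{eq:rare} by a factor of at most $11k^2n^{1/k}$, and overestimates it by a factor of at most $4kn^{1/\lfloor k/2\rfloor}$. Conversely, we construct distributions for which it underestimates by a factor $n^{c/k}$. The worst-case error is therefore $n^{\Theta(1/k)}$. We also show that the relative error tends to zero once $k/\log^2n\to\infty$. All upper bounds allow the margins to agree only approximately, and none depends on the ambient dimension or on the shape of the tree.

The closest earlier result is approximate inclusion--exclusion. \citet{LN90} proved that, for $k\le\sqrt n$, the intersections of order at most $k$ determine the measure of a union of $n$ sets up to a factor $O(n/k^2)$, and that this is optimal. Both statements carry over to general max-stable distributions, the second by taking normalized indicators as spectral variables. Our results show how the answer changes when just one of the two distributions is tree-structured. \citet{B22} study the corresponding question, with additive error, for bits generated by low-degree polynomials and other simple samplers. The bound of \citet{H76} controls a union by pairs along a tree, and \citet{L92} determines percolation probabilities on trees up to a constant by a second moment. Neither compares an arbitrary distribution with a Markov tree having continuous states. The preprint \citet{HRBS} finds the order of margins that determines a H\"usler--Reiss distribution exactly.

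Several classical ideas enter the proofs. The upper bounds use a truncated first moment in the spirit of \citet{B78}, the first-passage weights of \citet{FS89} and \citet{BPP95}, and a discrete form of the exponential law for last-passage compensators of \citet{A72}. The lower bound starts from a variant of the generalized random energy model of \citet{D85} and perturbs it by a complex Riesz product as in \citet{SZ47}.

Section~\ref{sec:prelim} fixes notation and states the Markov property that we need. Section~\ref{sec:error} gives the error bounds, and Section~\ref{sec:example} describes the worst-case example. All proofs are in Appendix~\ref{sec:proofs}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Multivariate extreme value theory}

Let $V=\{1,\ldots,d\}$. All max-stable distributions below have unit-Fr\'echet margins. Such a distribution has the form $G(u)=\exp\{-\ell_G(1/u_1,\ldots,1/u_d)\}$, with stable tail dependence function
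\[
\ell_G(x)=\Lambda_G\Bigl(\bigcup_{v\in V}\{y:x_vy_v>1\}\Bigr),\qquad x\in[0,\infty)^V.
\]
The exponent measure $\Lambda_G$ on $[0,\infty)^V$ has no mass at the origin and satisfies $\Lambda_G(y_v>t)=1/t$. A non-negative random vector $X$ with positive, finite means \emph{generates} the max-stable distribution with
\[
\ell(x)=\E\max_{v\in V}\frac{x_vX_v}{\E X_v}.
\]

The \emph{sites} of $x$ are the nodes $v$ with $x_v>0$. With $x_v=1/u_v$ at the sites and $x_v=0$ elsewhere, the probability \eqref{eq:rare} under $G$ is $1-\exp\{-\ell_G(x)\}$. The ratio of these probabilities under $G$ and $H$ lies between $1$ and $\ell_G(x)/\ell_H(x)$, and it tends to the latter as the thresholds grow proportionally. We therefore state all results in terms of $\ell_G/\ell_H$.

\subsection{Tree-structured max-stable distributions}

Let $\tree=(V,E)$ be a tree. A max-stable distribution $H$ is \emph{tree-structured} along $\tree$ if, for every $u\in V$,
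\begin{equation}
\label{eq:tailtree}
\Lambda_H(\,\cdot\,\cap\{y_u>0\})=\int_0^\infty\pr(r\Theta_u\in\,\cdot\,)\,r^{-2}\dd r,
\qquad \Theta_{u,v}=\prod_{e\in[u\rightsquigarrow v]}M_e .
\end{equation}
Here $[u\rightsquigarrow v]$ is the path from $u$ to $v$, and the increments $M_e\ge0$ on the edges directed away from $u$ are independent. This is equivalent to the definition in \citet{HPS}; see Lemma~1 there and Proposition~1 in \citet{EV22}. Such a distribution is determined by its bivariate margins on $E$. The \emph{tree approximation} $G_M$ of $G$ is the tree-structured distribution whose margins on $E$ are those of $G$.

If $X_v$ is the product of independent positive integrable multipliers along the path from a root to $v$, then $X$ generates a tree-structured distribution. Indeed, $\Theta_u$ is a rescaling of $X/X_u$ under the law tilted by $X_u$, and this tilt keeps the multipliers independent.

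A set $S\subseteq V$ \emph{separates} $I$ from $J$ if every path from $I$ to $J$, endpoints included, meets $S$. The next lemma is a convenient form of conditional independence for exponent measures; compare \citet{EIS25}. All functions are assumed measurable.

\begin{lemma}
\label{lem:markov}
Let $H$ be tree-structured and let $S\subseteq V$. There is a probability kernel $\Pi_S$ from $[0,\infty)^S$ to $[0,\infty)^V$ that preserves the coordinates in $S$, satisfies $\Pi_S(0,\cdot)=\delta_0$, and has the following property. Suppose that $S$ separates $I$ from $J$, that $f\ge0$ depends only on $y_{I\cup S}$ with $f(0)=0$, and that $h\ge0$ depends only on $y_{J\cup S}$. Then
\begin{equation}
\label{eq:markov}
\int fh\dd\Lambda_H=\int f\,\Pi_Sh\dd\Lambda_H .
\end{equation}
\end{lemma}

Taking $I=\emptyset$ and $J=V$ shows that $\Pi_S$ acts as conditional expectation given $y_S$.

\section{The approximation error}
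\label{sec:error}

\subsection{Measuring the fit of the margins}

\begin{definition}
A function on $[0,\infty)^V$ is \emph{$k$-local} if it depends on at most $k$ coordinates and vanishes at the origin. For max-stable distributions $G$ and $H$, let $\kappa_k=\kappa_k(G,H)\in[1,\infty]$ be the infimum of all $\kappa\ge1$ such that
\[
\kappa^{-1}\int f\dd\Lambda_H\le\int f\dd\Lambda_G\le\kappa\int f\dd\Lambda_H
\qquad\text{for all $k$-local } f\ge0 .
\]
\end{definition}

Thus $\kappa_k=1$ if and only if $G$ and $H$ have the same margins of dimension at most $k$.

\begin{definition}
The \emph{worst-case error of order $k$ for $n$ sites} is
\[
\err_k(n)=\sup\max\left\{\frac{\ell_G(x)}{\ell_H(x)},\frac{\ell_H(x)}{\ell_G(x)}\right\}.
\]
The supremum is over all dimensions, all tree-structured $H$, all max-stable $G$ with $\kappa_k(G,H)=1$, and all $x\ne0$ with at most $n$ sites.
\end{definition}

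For $k\ge2$, the distribution $H$ in this supremum is necessarily the tree approximation $G_M$ of $G$. Our main result gives the order of $\log\err_k(n)$.

\begin{theorem}
\label{thm:main}
There is an absolute constant $c>0$ such that, whenever $2\le k\le c\sqrt{\log n}$,
\[
n^{c/k}\le\err_k(n)\le n^{4/k}.
\]
\end{theorem}

\subsection{Bounds from margins of a given order}

The upper bound in Theorem~\ref{thm:main} is a special case of the next result, which has no upper limit on $k$ and does not require exact agreement.

\begin{theorem}
\label{thm:upper}
Let $H$ be tree-structured and let $G$ be any max-stable distribution of the same dimension. For every $k\ge2$ and every $x\ne0$ with at most $n$ sites,
\[
\frac{1}{4k\,\kappa_k^3\,n^{1/\lfloor k/2\rfloor}}
\le\frac{\ell_G(x)}{\ell_H(x)}
\le 11k^2\,\kappa_k\,n^{1/k}.
\]
\end{theorem}

For $k=2$, the misfit can instead be measured by the discrepancy of \citet{HPS},
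\[
\tilde D_\tree=\sum_{\{a,b\}\notin E}\ \sup_{[0,1]^2}\bigl|\ell_{G,ab}-\ell_{G_M,ab}\bigr|,
\]
where the sum is over pairs of distinct nodes and the subscript $ab$ denotes a bivariate margin.

\begin{corollary}
\label{cor:pairs}
For every max-stable $G$, every tree $\tree$ and every $x$ with at most $n$ sites,
\[
\ell_G(x)\le\bigl(8\lceil\sqrt n\,\rceil+2\tilde D_\tree\bigr)\,\ell_{G_M}(x).
\]
\end{corollary}

\subsection{Small relative error}

\begin{theorem}
\label{thm:small}
Let $G$, $H$ and $x$ be as in Theorem~\ref{thm:upper}, and put $L=1+\lfloor\log_2n\rfloor$. For integers $s\ge0$ and $k\ge(2s+1)L$,
\[
1-\omega\le\frac{\ell_G(x)}{\ell_H(x)}\le\bigl(1+\sqrt{L\omega}\bigr)^2,
\qquad\text{where}\quad \omega=\frac1{s+1}+9^s(\kappa_k-1).
\]
\end{theorem}

\begin{corollary}
\label{cor:threshold}
For $0<\eps<1$ and all sufficiently large $n$, the smallest $k$ with $\err_k(n)\le1+\eps$ satisfies
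\[
c\sqrt{\log n}\le k\le19\,\eps^{-2}(1+\log_2n)^2 .
\]
\end{corollary}

\begin{remark}
The proofs of Theorems~\ref{thm:upper} and~\ref{thm:small} use the tree structure only through \eqref{eq:markov}. For an ordinary Markov tree $Y$ with standard Borel states, that identity holds with no condition at the origin. Both theorems therefore also compare $\pr(Y_v\in B_v\text{ for some site }v)$, for arbitrary measurable sets $B_v$, with the same probability under any other law. In that setting $\kappa_k$ is defined through all non-negative functions of $k$ coordinates.
\end{remark}

\section{A worst-case example}
\label{sec:example}

\begin{example}
\label{ex:cascade}
Let $k\ge2$ and $m\ge16$ be integers. Put
\[
q=6k,\qquad K=m^k,\qquad N_j=m^{k+j}\quad(j=0,\ldots,q).
\]
The root of the tree is the \emph{base node} of generation $0$. For $j=1,\ldots,q$, each base node of generation $j-1$ has a single child, called its \emph{hub}. That hub has $N_j$ children, which are base nodes of generation $j$. These two layers of edges form \emph{stage} $j$. Base nodes of generation $q$ are called \emph{terminals}, and each has a single child, its \emph{leaf}.

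The edges carry independent multipliers, as follows.
\begin{enumerate}
\item[(i)] Into a hub of stage $j$: the value $K$ with probability $1/N_{j-1}$, in which case the hub is \emph{raised}, and $1$ otherwise.
\item[(ii)] Into a base node of generation $j$: the value $1$ with probability $1/N_j$, in which case the node is \emph{kept}, and $1/K$ otherwise.
\item[(iii)] Into a leaf: the value $K^{1/7}$ with probability $1/K$, in which case the leaf \emph{fires}, and $1$ otherwise.
\end{enumerate}
Let $X_v$ be the product of the multipliers from the root to $v$, and let $H$ be the tree-structured distribution generated by $X$.
\end{example}

A path can cross a stage with net multiplier $1$ in two ways: by the steps $(1,1)$, or by the steps $(K,1/K)$. The second way is about $m$ times as likely. However, paths that use it appear in large clusters on a rare event, so they add little to the expected maximum. A set of $k$ coordinates sees which way was taken in at most $k$ stages. This allows us to move firings from the clustered paths to the isolated ones without changing any $k$-variate margin.

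\begin{theorem}
\label{thm:lower}
There is an absolute constant $m_0$ such that the following holds for all $k\ge2$ and $m\ge m_0$. The tree in Example~\ref{ex:cascade} has $d\le m^{27k^2}$ nodes, and there is a max-stable distribution $G$ with exactly the same $k$-variate margins as $H$ such that
\[
\frac{\ell_G(x)}{\ell_H(x)}\ge m^{k/8}\ge d^{1/(216k)},
\]
where $x$ is the indicator vector of the leaves.
\end{theorem}

In this example $H=G_M$ and $\tilde D_\tree=0$. By Proposition~4 of \citet{HPS}, the tree is also a maximum spanning tree for the tail dependence coefficients of $G$. So the error occurs for a tree that is optimal by their criterion and that fits all margins of order $k$ perfectly.

\begin{remark}
The constants have not been optimized, and $m_0$ is very large. We do not determine the best constant in the exponent of Theorem~\ref{thm:main}, or the power of $\log n$ in Corollary~\ref{cor:threshold}. The lower bound comes from underestimation; no matching example is claimed for overestimation.
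\end{remark}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\section{Appendix}
\label{sec:proofs}

\subsection{Proofs of the bounds of a given order}

\begin{proof}[Proof of Lemma~\ref{lem:markov}]
Partition $\{y_S\ne0\}$ into the sets $\Omega_u$, $u\in S$, on which $u$ is the smallest element of $S$ with $y_u>0$. By \eqref{eq:tailtree}, the measure $e^{-1/y_u}\Lambda_H(\mathrm dy)$ on $\{y_u>0\}$ is the law of $R\Theta_u$, where $R$ is unit-Fr\'echet and independent of $\Theta_u$. This vector is generated recursively along the tree, so it has the global Markov property. On $\Omega_u$, let $\Pi_S$ be its regular conditional distribution given the coordinates in $S$. Since $\I(\Omega_u)e^{1/y_u}$ is a function of $y_S$, the two sides of \eqref{eq:markov} agree when restricted to $\Omega_u$.

By \eqref{eq:tailtree}, the set $\{v:y_v>0\}$ is connected for $\Lambda_H$-almost every $y$. Suppose that such a $y$ has $y_S=0$ and $f(y)>0$. Then $y_I\ne0$, and separation forces $y_J=0$. Hence $h(y)=h(0)=\Pi_Sh(y)$, and the two sides also agree on $\{y_S=0\}$.
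\end{proof}

In this subsection and the next, write
\[
P=\Lambda_H,\qquad Q=\Lambda_G,\qquad A_v=\{x_vy_v>1\},\qquad U=\bigcup_vA_v,\qquad p=P(U).
\]
Then $p=\ell_H(x)$ and $Q(U)=\ell_G(x)$. We say that $v$ is \emph{hit} on $A_v$, and we abbreviate $\Pi_S\I(A)$ to $\Pi_S(A)$. In the proofs of Theorems~\ref{thm:upper} and~\ref{thm:small} we may assume $\kappa_k<\infty$.

For the rest of this subsection, attach an auxiliary node $0$ to any node of $\tree$ and root the tree at $0$. This node carries no coordinate and is ignored when Lemma~\ref{lem:markov} is applied. A \emph{block} is a connected subtree. Its \emph{top} is its node closest to the root, and its sites are the sites it contains other than its top.

\begin{lemma}
\label{lem:cut}
Let $B$ be a block with $b$ sites and let $t\ge1$ be an integer. There are blocks $C_1,\ldots,C_r\subseteq B$, with $r\le\lfloor b/t\rfloor+1$, whose sites partition those of $B$. Each $C_i$ has fewer than $2t$ sites, and its top separates it from $C_1\cup\dots\cup C_{i-1}$.
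\end{lemma}

\begin{proof}
If $b<t$, take $B$ itself. Otherwise choose a deepest node $u$ with at least $t$ sites strictly below it. Each branch below $u$, meaning a child together with its descendants in $B$, contains at most $t$ sites. Collect such branches until they first contain at least $t$ sites. Together with $u$ they form a block with between $t$ and $2t-1$ sites, which $u$ separates from the rest of $B$. Put this block last, delete the collected branches, and repeat on what remains.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For an integer $k\ge1$, we build a hierarchy of blocks with $k$ levels. Put $m=\lceil n^{1/k}\rceil\le2n^{1/k}$. The only block of level $0$ is the whole tree. For $j=1,\ldots,k-1$, apply Lemma~\ref{lem:cut} with $t=m^{k-j}$ to each block of level $j-1$; the resulting ordered blocks are its children, of level $j$. A block of level $j$ has fewer than $2m^{k-j}$ sites. Hence every block has at most $2m$ children, and each \emph{final} block, of level $k-1$, has fewer than $2m$ sites.

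For a block $C$ of level $j$, let $\Gamma_C$ consist of the tops of $C$ and its ancestors at levels $1,\ldots,j$. Thus $|\Gamma_C|\le j$, and $\Gamma_C$ separates $C$ from its earlier siblings. Let $U_C$ be the event that a site of $C$ is hit, and let $U_C^-$ be the union of the events $U_{C'}$ over the earlier siblings $C'$ of $C$.

\emph{Upper bound.} For a block $C$ of level at least $1$, put
\[
R_C=\{\Pi_{\Gamma_C}(U_C^-)>1/k\}.
\]
This set does not contain the origin. Let $Z_B$ be the whole space for the block $B$ of level $0$, and put $Z_C=Z_B\setminus R_C$ when $C$ is a child of $B$. Define
\begin{equation}
\label{eq:cover}
f=\sum_B\ \sum_{C\text{ child of }B}\I(Z_B\cap R_C)
+\sum_{C\text{ final}}\ \sum_{v\text{ site of }C}\I(Z_C\cap A_v).
\end{equation}
Every term is $k$-local. Suppose that $v$ is hit, and follow the chain of blocks having $v$ as a site. Either there is a first block $C$ in this chain for which $R_C$ occurs, or $Z_C$ occurs for the final one. Hence $f\ge\I(U)$ everywhere, and $Q(U)\le\kappa_k\int f\dd P$.

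Let $a_j$ be the sum of $P(Z_C\cap U_C)$ over the blocks of level $j$, so that $a_0=p$. Let $C$ be a child of $B$. By Lemma~\ref{lem:markov},
\[
P(Z_C\cap U_C\cap U_C^-)=\int_{Z_C\cap U_C}\Pi_{\Gamma_C}(U_C^-)\dd P\le\frac1kP(Z_C\cap U_C).
\]
It follows that
\[
(1-1/k)\,P(Z_C\cap U_C)\le P\bigl(Z_B\cap(U_C\setminus U_C^-)\bigr).
\]
As $C$ ranges over the children of $B$, the sets $U_C\setminus U_C^-$ partition $U_B$. Therefore $(1-1/k)a_j\le a_{j-1}$, which gives $a_j\le ep$ for $j\le k-1$. Lemma~\ref{lem:markov} also gives
\begin{equation}
\label{eq:alarm}
P(Z_B\cap R_C)\le k\int_{Z_B\cap R_C}\Pi_{\Gamma_C}(U_C^-)\dd P\le kP(Z_B\cap U_B).
\end{equation}
Summing over the terms of \eqref{eq:cover}, we obtain
\begin{equation}
\label{eq:total}
\int f\dd P\le2mk\sum_{j=0}^{k-2}a_j+2ma_{k-1}\le2emk^2p\le11k^2n^{1/k}p .
\end{equation}

\emph{Lower bound.} Use the hierarchy with $k'=\lfloor k/2\rfloor$ levels, so that now $m=\lceil n^{1/k'}\rceil$. Let $A_v^*=A_v\setminus\bigcup_{w<v}A_w$; these sets partition $U$. For a site $v$ of a final block $C$, put
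\[
F_v=\I(A_v)\,\Pi_{\Gamma_C\cup\{v\}}(A_v^*)\in[0,1].
\]
For any block $C$, let $W_C$ be the sum of $F_v$ over its sites, and let $W$ be the sum over all sites. Each $F_v$ is $k'$-local, $W$ vanishes off $U$, and $\int W\dd P=p$.

We claim that $\Pi_{\Gamma_C}W_C\le1$ holds $P$-almost everywhere, for every block $C$. On $\{y_{\Gamma_C}=0\}$ the left-hand side is zero. If $g\ge0$ depends only on $y_{\Gamma_C}$ and $g(0)=0$, then Lemma~\ref{lem:markov} gives
\[
\int g\,\Pi_{\Gamma_C}W_C\dd P=\int gW_C\dd P
=\sum_{v\text{ site of }C}\int_{A_v^*}g\dd P\le\int g\dd P .
\]
The margin of $P$ on $\Gamma_C$ is $\sigma$-finite away from the origin, so the claim follows.

Let $C'$ be an earlier sibling of $C$. Then $W_{C'}$ depends only on the coordinates in $C'\cup\Gamma_C$, and $W_C$ only on those in $C\cup\Gamma_C$. Hence
\[
\int W_{C'}W_C\dd P=\int W_{C'}\,\Pi_{\Gamma_C}W_C\dd P\le\int W_{C'}\dd P .
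\]
Expand $W^2$ through the hierarchy. At each of the levels $1,\ldots,k'-1$, the cross terms between siblings contribute at most $4mp$ to $\int W^2\dd P$. The squares of the final blocks contribute at most $2mp$, because $W_C\le2m$ for those blocks. Thus $\int W^2\dd P\le4k'mp\le4kn^{1/k'}p$. Since $W^2$ is a sum of non-negative $k$-local functions, the Cauchy--Schwarz inequality yields
\[
Q(U)\ge\frac{(\int W\dd Q)^2}{\int W^2\dd Q}\ge\frac{p}{4k\,\kappa_k^3\,n^{1/k'}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pairs}]
Take $H=G_M$ and $k=2$ in \eqref{eq:cover}. Then $a_1\le2p$, and the first inequality in \eqref{eq:total} gives $\int f\dd P\le8\lceil\sqrt n\,\rceil p$. It remains to compare $\int f\dd Q$ with $\int f\dd P$.

Let $C$ be a final block with top $u$. If $u=0$, then $R_C$ is empty, and the terms belonging to $C$ have equal integrals under $P$ and $Q$. Otherwise take $\Pi_{\{u\}}(y_u,\cdot)$ to be the law of $y_u\Theta_u$. Then $\Pi_{\{u\}}(U_C^-)$ is non-decreasing and left-continuous in $y_u$. So $R_C=\{zy_u>1\}$, where $z=P(R_C)=Q(R_C)\le2p$ by \eqref{eq:alarm}. For a site $v$ of $C$,
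\[
Q(A_v\setminus R_C)-P(A_v\setminus R_C)=\ell_{G,uv}(z,x_v)-\ell_{H,uv}(z,x_v)
\le2p\sup_{[0,1]^2}|\ell_{G,uv}-\ell_{H,uv}|,
\]
by homogeneity and because $x_v\le p$. Each pair $\{u,v\}$ arises at most once, since $v$ is its lower node and is a site of only one final block. Pairs in $E$ contribute zero. Hence $Q(U)\le\int f\dd Q\le\int f\dd P+2p\tilde D_\tree$.
\end{proof}

\subsection{Proof of the bound with small relative error}

We use a centroid decomposition of $\tree$. Select a node whose removal leaves at most half of the sites in each component, and repeat within every component that contains a site. Every site is eventually selected. The selected nodes form a rooted tree with at most $L$ generations, and in this subsection ancestry refers to that tree. Relabel the selected nodes $1,\ldots,N$ in depth-first preorder. Let $\Gamma_i$ consist of $i$ and its ancestors, so that $|\Gamma_i|\le L$.

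A node and its descendants form an interval of labels. Moreover, the path in $\tree$ between two selected nodes contains their last common ancestor. These two facts give the following properties.
\begin{enumerate}
\item[(a)] The set $\Gamma_i$ separates $\{1,\ldots,i\}$ from $\{i,\ldots,N\}$, and $\Gamma_j\subseteq\Gamma_i\cup\{i,\ldots,N\}$ for $j\ge i$.
\item[(b)] If $a$ is the parent of $i$, then $\Gamma_a$ separates $\Gamma_i$ from the nodes that come after $i$ and all its descendants.
\end{enumerate}

Let $B_1,\ldots,B_N$ be sets of finite $P$-measure that do not contain the origin, with $B_i$ determined by $y_{\Gamma_i}$. Let $E_1,\ldots,E_N$ be auxiliary independent standard exponential variables, and let $\E$ denote expectation over them. Put
\[
B_{>i}=\bigcup_{j>i}B_j,\qquad
F_j=\I(B_j)\,\Pi_{\Gamma_j}(B_{>j}^c),\qquad
W_i=\sum_{j>i}F_jE_j .
\]
Note that $W_i=0$ off $B_{>i}$.

\begin{lemma}
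\label{lem:exp}
Let $0\le i\le N$ and let $C$ be a set determined by $y_1,\ldots,y_i$. For every function $\varphi\ge0$,
\[
\int_{C\cap B_{>i}}\E\varphi(W_i)\dd P=P(C\cap B_{>i})\int_0^\infty\varphi(w)e^{-w}\dd w .
\]
\end{lemma}

\begin{proof}
Fix $\lambda>0$ and put $\pi_j=\prod_{i<l\le j}(1+\lambda F_l)^{-1}$. Then $\pi_N=\E e^{-\lambda W_i}$, and telescoping gives $1-\pi_N=\lambda\sum_{j>i}F_j\pi_j$. By (a) and Lemma~\ref{lem:markov},
\[
\int_CF_j\pi_j\dd P=\int_{C\cap(B_j\setminus B_{>j})}\pi_j\dd P
=\int_{C\cap(B_j\setminus B_{>j})}\pi_N\dd P .
\]
Sum over $j>i$ and use that $\pi_N=1$ off $B_{>i}$. This gives
\[
\int_{C\cap B_{>i}}(1-\pi_N)\dd P=\lambda\int_{C\cap B_{>i}}\pi_N\dd P,
\]
which is the assertion for $\varphi(w)=e^{-\lambda w}$. The general case follows from uniqueness of Laplace transforms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
The Laguerre polynomials $\sum_t\binom it(-w)^t/t!$, $i\ge0$, are orthonormal for $e^{-w}\dd w$ and equal $1$ at zero. Let $r$ be the average of those of degrees $0,\ldots,s$. Its coefficients are bounded in absolute value by those of $\bar r(w)=\sum_t\binom st w^t/t!$. We have $r(0)=\bar r(0)=1$ and
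\begin{equation}
\label{eq:laguerre}
\int_0^\infty r^2e^{-w}\dd w=\frac1{s+1},\qquad
\int_0^\infty\bar r^2e^{-w}\dd w=\sum_{t,u}\binom st\binom su\binom{t+u}t\le9^s .
\end{equation}
The functions $\E W_0^t$ for $1\le t\le2s$, and $\I(B_i)\E W_i^t$ for $0\le t\le2s$, are finite sums of non-negative $P$-integrable $k$-local functions. Replacing $P$ by $Q$ therefore changes each of their integrals by a relative amount of at most $\kappa_k-1$. Expand $r^2$ in powers, and bound the total change using $\bar r^2$. Lemma~\ref{lem:exp} and \eqref{eq:laguerre} then give
\begin{align}
\int\{1-\E r(W_0)^2\}\dd Q&\ge(1-\omega)P(B_{>0}),\label{eq:low}\\
\int_{B_i}\E r(W_i)^2\dd Q&\le P(B_i\setminus B_{>i})+\omega P(B_i),\qquad i\ge1.\label{eq:up}
\end{align}

For the lower bound take $B_i=A_i$. The integrand in \eqref{eq:low} is at most $\I(U)$, so $Q(U)\ge(1-\omega)p$.

For the upper bound, observe that $\E r(W_i)^2=1$ on $B_i\setminus B_{>i}$, and that these sets partition $B_{>0}$. Summing \eqref{eq:up} gives
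\begin{equation}
\label{eq:sumup}
Q(B_{>0})\le P(B_{>0})+\omega\sum_iP(B_i).
\end{equation}
We now choose sets $B_i$ that cover $U$ and make both terms small. Fix $0<\delta<1$ and put
\[
U_i=\bigcup_{j\ge i}A_j,\qquad h_i=\Pi_{\Gamma_i}(U_i),\qquad t_i=1-(L-|\Gamma_i|)\,\delta/L .
\]
Define
\[
B_i=\{h_i\ge t_i\}\cap\bigcap_{a\in\Gamma_i\setminus\{i\}}\{h_a<t_a\}.
\]
Since $h_i(0)=0$, these sets do not contain the origin. Since $h_i=1\ge t_i$ on $A_i$, we have $U\subseteq B_{>0}$.

Let $B_i^*=B_i\setminus\bigcup_{j<i}B_j$. By (a) and Lemma~\ref{lem:markov},
\[
(1-\delta)P(B_i^*)\le\int_{B_i^*}h_i\dd P=P(B_i^*\cap U_i).
\]
Summing over $i$ gives $P(B_{>0})\le p/(1-\delta)$. In particular, the sets $B_i$ have finite measure.

Let $U_i^+$ be the event that some node after $i$ and all its descendants is hit. If $i$ has parent $a$, then $U_i^+\subseteq U_a$, and (b) gives
\[
P(B_i\cap U_i^+)=\int_{B_i}\Pi_{\Gamma_a}(U_i^+)\dd P\le\int_{B_i}h_a\dd P\le(t_i-\delta/L)P(B_i).
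\]
The resulting bound also holds for $i=1$, because $U_1^+$ is empty. On the other hand, $P(B_i\cap U_i)\ge t_iP(B_i)$. Subtracting, we obtain
\[
(\delta/L)\,P(B_i)\le P\bigl(B_i\cap(U_i\setminus U_i^+)\bigr).
\]
On $U_i\setminus U_i^+$, the last node $j$ that is hit satisfies $i\in\Gamma_j$. By construction, at most one of the sets $B_i$ with $i\in\Gamma_j$ occurs. The sets on the right-hand side are therefore disjoint subsets of $U$, and $\sum_iP(B_i)\le Lp/\delta$.

Now \eqref{eq:sumup} gives $Q(U)/p\le1/(1-\delta)+L\omega/\delta$. The minimum of the right-hand side over $\delta$ is $(1+\sqrt{L\omega})^2$.
\end{proof}

\subsection{Proofs of the lower bound and the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
There are $N_1\cdots N_q=m^{24k^2+3k}$ terminals. The tree has at most four times as many nodes, so $d\le m^{27k^2}$. Write $\pr$ and $\E$ for the law of the independent multipliers and its expectation. Let $X^*$ be the maximum of $X_v$ over the leaves. We construct a density $1+g$ that preserves the law of $X_S$ whenever $|S|\le k$, but greatly increases the mean of $X^*$.

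\emph{Step 1: the mean of $X^*$ under $\pr$.}
Put $\theta_j=1+j/k$, so that $N_j=K^{\theta_j}$, $\theta_0=1$ and $\theta_q=7$. Let $X_j^*$ be the largest product of multipliers from a given base node of generation $j$ to a leaf below it. Then $\|X_q^*\|_7\le2$. In stage $j$, the multiplier $M$ into a hub and the multiplier $M'$ into a child of that hub satisfy
\[
\E M^{\theta_{j-1}}\le2,\qquad N_j\E(M')^{\theta_j}\le2 .
\]
Bound the $\theta_j$-th power of the maximum over the children by the sum of the $\theta_j$-th powers. Independence and $1\le\theta_{j-1}\le\theta_j$ then give $\|X_{j-1}^*\|_{\theta_{j-1}}\le4\|X_j^*\|_{\theta_j}$. Hence
\begin{equation}
\label{eq:meanP}
\E X^*\le2\cdot4^q .
\end{equation}

\emph{Step 2: types of terminals.}
If the hub of a base node is not raised and has exactly one kept child, call that child the \emph{successor} of the base node. Call a base node \emph{quiet} if neither it nor any of its iterated successors has a raised hub. Terminals are always quiet. A base node of generation $j$ fails to be quiet with probability at most $\sum_{i\ge j}1/N_i\le2/N_j$.

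Let $c$ be a terminal, and let $c_0,\ldots,c_q=c$ be the base nodes on the path from the root to $c$. For $j=1,\ldots,q$, define the disjoint events
\begin{align*}
\mathcal A_j&=\{c_j\text{ is the successor of }c_{j-1}\},\\
\mathcal B_j&=\{\text{the hub of $c_{j-1}$ is raised, $c_j$ is not kept, and all siblings of $c_j$ are quiet}\}.
\end{align*}
Denote their probabilities by $\alpha_j$ and $\beta_j$. Then
\[
\alpha_j=\Bigl(1-\frac1{N_{j-1}}\Bigr)\frac1{N_j}\Bigl(1-\frac1{N_j}\Bigr)^{N_j-1},
\qquad
\beta_j\ge\frac1{N_{j-1}}\Bigl(1-\frac2{N_j}\Bigr)^{N_j}\ge\frac1{16N_{j-1}},
\]
and consequently
\begin{equation}
\label{eq:ab}
N_j\alpha_j\ge1/6,\qquad \alpha_j/\beta_j\le16/m .
\end{equation}
Write $[q]=\{1,\ldots,q\}$. We say that $c$ has \emph{type} $I\subseteq[q]$ if $\mathcal A_j$ occurs for $j\in I$ and $\mathcal B_j$ occurs for $j\notin I$. A terminal need not have a type.

We claim that, in every configuration, at most $N_q=K^7$ terminals have a type, and that a terminal of type $[q]$ is the only terminal with a type. Suppose that $c\ne c'$ both have types and that their paths split in stage $j$. Successors are unique, so $\mathcal B_j$ occurs for both. Thus $c_j$ and $c_j'$ are both quiet, each being a sibling of the other. This forces both paths to follow successors in all later stages. So $j$ is the last stage at which $\mathcal B_j$ occurs for $c$, and $c'$ is determined by $c_j'$. Given $c$, the stage $j$ is therefore fixed, and there are at most $N_j-1$ choices for $c'$. If $c$ has type $[q]$, there is no such stage. This proves the claim.

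\emph{Step 3: a perturbation that $k$ coordinates cannot detect.}
Put $w_{[q]}=1$ and, for $I\ne[q]$,
\[
w_I=-\sum_{I\subseteq J\subseteq[q],\ |J|\le k}(-1)^{|J\setminus I|}.
\]
Then $|w_I|\le2^q$, and $w_I=0$ if $k<|I|<q$. Suppose that $f(I)$ depends only on $I\cap J_0$, for some set $J_0$ with $|J_0|\le k$. The M\"obius coefficients $\sum_{I\subseteq J}(-1)^{|J\setminus I|}f(I)$ vanish for $|J|>k$, and their sum over all $J$ is $f([q])$. Hence
\begin{equation}
\label{eq:mobius}
\sum_Iw_If(I)=0 .
\end{equation}
For a terminal $c$, define
\[
a_c=\sum_I\I(c\text{ has type }I)\,w_I\prod_{j\notin I}\frac{\alpha_j}{\beta_j},
\qquad
\chi_c=K\,\I(\text{the leaf of $c$ fires})-1 .
\]
The $a_c$ are functions of the \emph{inner} multipliers, meaning those not leading into a leaf. The $\chi_c$ are centred, take values in $[-1,K]$, and are independent of each other and of the inner multipliers.

Let $|S|\le k$ and let $\varphi$ be any function. We show that
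\begin{equation}
\label{eq:orth}
\E[a_c\chi_c\varphi(X_S)]=0\qquad\text{for every terminal }c.
\end{equation}
The left-hand side equals $\alpha_1\cdots\alpha_q\sum_Iw_If(I)$, where
\[
f(I)=\E[\chi_c\varphi(X_S)\mid c\text{ has type }I].
\]
Let $V_j$ consist of the hub of $c_{j-1}$, the siblings of $c_j$, and all descendants of those siblings. The sets $V_j$ are disjoint, and they cover all nodes except $c_0,\ldots,c_q$ and the leaf of $c$. Let group $j$ consist of the multipliers leading into $V_j\cup\{c_j\}$.

The events $\mathcal A_j$ and $\mathcal B_j$ depend only on group $j$. Given type $I$, the groups and the leaf multiplier of $c$ therefore remain independent, and the law of group $j$ depends only on whether $j\in I$. Given any type, $X_{c_j}=1$ for all $j$, so that $X_{V_j}$ is a function of group $j$. Hence $f(I)$ depends only on $I\cap J_0$, where $J_0=\{j:S\cap V_j\ne\emptyset\}$ has at most $k$ elements. Now \eqref{eq:orth} follows from \eqref{eq:mobius}.

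\emph{Step 4: positivity.}
The function $1+\sum_ca_c\chi_c$ need not be non-negative. We correct it by terms of high degree, constructing $g\ge-1$ of the form
\begin{equation}
\label{eq:g}
g=\sum_ca_c\chi_c+\sum_{|C|>k}b_C\prod_{c\in C}\chi_c .
\end{equation}
Here $C$ ranges over sets of terminals, and the $b_C$ are functions of the inner multipliers.

Fix the inner multipliers. If some terminal $c$ has type $[q]$, take $g=\chi_c$. By Step~2, this has the form \eqref{eq:g}. Otherwise \eqref{eq:ab} gives $|a_c|\le2^q(16/m)^{q-k}=2^{26k}K^{-5}$ for all $c$. At most $K^7$ of the $a_c$ are non-zero, so
\[
\sum_ca_c^2\chi_c^2\le K^7\cdot2^{52k}K^{-10}\cdot K^2=\sigma^2,
\qquad\text{where }\sigma=(2^{26}/\sqrt m)^k .
\]
The polynomial $\Phi(t)=\prod_c(1+\mathrm i\,ta_c\chi_c)$ thus satisfies $|\Phi(t)|\le e^{t^2\sigma^2/2}<2$ for $0\le t\le1/\sigma$. Let $\Delta$ be the forward difference operator with step $1/(k\sigma)$, and put
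\[
\mathcal D\Phi=k\sigma\sum_{l=1}^k\frac{(-1)^{l-1}}l(\Delta^l\Phi)(0),
\qquad g=\operatorname{Im}\mathcal D\Phi .
\]
By Newton's interpolation formula, $\mathcal D$ gives the derivative at zero of any polynomial of degree at most $k$. Expanding $\Phi$ in powers of $t$ shows that $g$ has the form \eqref{eq:g}. Moreover, $|g|\le k2^{k+2}\sigma\le2^{4k}\sigma\le1$ provided $m\ge2^{60}$.

\emph{Step 5: conclusion.}
Let $|S|\le k$. A set $C$ with $|C|>k$ contains a terminal $c$ whose leaf is not in $S$. The centred variable $\chi_c$ is then independent of $(X_S,b_C,(\chi_{c'})_{c'\ne c})$. Together with \eqref{eq:orth}, this gives $\E[g\varphi(X_S)]=0$ for all $\varphi$. So $1+g$ is a probability density, and it leaves the law of $X_S$ unchanged. Let $G$ be the max-stable distribution generated by $X$ under this density. Then $G$ and $H$ have the same $k$-variate margins.

By \eqref{eq:g}, the density also leaves the joint law of the inner multipliers unchanged. By Step~2 and \eqref{eq:ab}, a terminal of type $[q]$ exists with probability $\prod_jN_j\alpha_j\ge6^{-q}$. On that event, $1+g$ vanishes unless the leaf of this terminal fires, and then $X^*\ge K^{1/7}$. All leaves have the same mean, under both laws. Using \eqref{eq:meanP}, we conclude that
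\[
\frac{\ell_G(x)}{\ell_H(x)}=\frac{\E[(1+g)X^*]}{\E X^*}
\ge\frac{m^{k/7}}{2\cdot24^{6k}}\ge m^{k/8}
\]
for $m\ge m_0:=(2\cdot24^6)^{56}$, a number larger than $2^{60}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $2\le k\le c\sqrt{\log n}$. If $c\le1/2$, then $n^{1/k}\ge e^{4k}\ge11k^2$. Since $1/\lfloor k/2\rfloor\le3/k$, Theorem~\ref{thm:upper} gives $\err_k(n)\le n^{4/k}$.

Put $m=\lfloor n^{1/(27k^2)}\rfloor$. If $c$ is small enough, then $m\ge m_0$ and $m\ge n^{1/(54k^2)}$. The tree in Theorem~\ref{thm:lower} has at most $n$ nodes, so $\err_k(n)\ge m^{k/8}\ge n^{1/(432k)}$. It remains to take $c\le1/432$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
The quantity $\err_k(n)$ is non-increasing in $k$. For $2\le k\le c\sqrt{\log n}$, Theorem~\ref{thm:main} gives $\err_k(n)\ge e^{\sqrt{\log n}}>2$, which proves the lower bound. For the upper bound, apply Theorem~\ref{thm:small} with $\kappa_k=1$ and $s+1=\lceil9L/\eps^2\rceil$. Then $(1+\sqrt{L\omega})^2\le(1+\eps/3)^2\le1+\eps$ and $1/(1-\omega)=1+1/s\le1+\eps$, while $(2s+1)L\le19L^2/\eps^2$.
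\end{proof}

\end{document}
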